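\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}

\title{Mechanism Design for Maximum Vectors with Ties:\\ A Characterization of the Feasible Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the strategic \emph{Maximum Vectors problem}, each of $n$ agents privately owns a positive $k$-dimensional vector. A mechanism must select the owners of the nondominated vectors and charge them nonnegative, individually rational vector payments, so that no lie yields a dominating utility vector. Angel and Bampis showed that this is impossible on the set of all instances. They also showed that it is possible, when the other agents are honest, if no two agents share a value in any coordinate.

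We replace their sufficient condition by a necessary and sufficient one. It applies to all $n,k\geq2$ and to an arbitrary set of possible instances, outside of which the mechanism may refuse the reports. In particular, if a single coordinate is restricted to integers, then all ties can be allowed and truthfulness holds whatever the others report. If the model is extended so that rejected agents receive arbitrarily small refunds, the same guarantee holds on all instances, with no refusal. The mechanisms for these last two settings use $O(kn^2)$ arithmetic operations, and a near-linear number when $k$ is fixed.
\end{abstract}

\section{Introduction}

When the input of an algorithm is held by selfish agents, a correct answer requires that they have no reason to distort it. \emph{Algorithmic Mechanism Design} \cite{NR} asks for which problems suitable payments can ensure this, and at what computational cost.

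The simplest example is the maximum of $n$ numbers. Vickrey's mechanism \cite{Vickrey} selects a highest bidder and charges her the highest competing bid. Ties do no harm here. An agent whose value equals this threshold gets zero utility whether she wins or loses.

Things change when each agent $i$ owns a vector $v_i=(v_i^1,\ldots,v_i^k)$, the nondominated vectors must be selected, and payments are vectors too. Suppose that two agents report $(3,1)$ and $(1,3)$. A third agent is selected as soon as both her coordinates exceed $1$, so the natural threshold payment is $(1,1)$. Such a corner of the region of winning bids is called a \emph{reference point}. But an agent with vector $(1,2)$ is dominated, and at this price she would lie in order to obtain the utility $(0,1)$. In this paper we determine exactly when this difficulty can be overcome. As in \cite{AB}, a lie is profitable if its utility vector dominates that of the honest report. A mechanism is \emph{truthful} if there is never a profitable lie, and \emph{equilibria truthful} if there is none when the other agents are honest.

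\emph{Previous works.}
The problem is due to Angel and Bampis \cite{AB}. They proved that neither form of truthfulness is achievable on all instances. Their main result is an equilibria truthful mechanism under the \emph{distinct values} (DV) hypothesis that $v_i^j\neq v_{i'}^j$ for all $i\neq i'$ and all $j$. It charges reference points, and they showed that these payments are the only possible ones in their setting. It computes all the reference points of each selected agent, which takes polynomial time for fixed $k$. We know of no later improvement of these results.

Reference points are also known as local upper bounds \cite{KLV} and as apexes of maximal empty orthants. For fixed $k$ there are $\Theta(n^{\lfloor k/2\rfloor})$ of them in the worst case \cite{KRSV}. Without incentives, and for fixed $k$, the nondominated vectors can be found in time $O(n\log n+n\log^{k-2}n)$ \cite{KLP}, and somewhat faster on a word RAM \cite{CLP}.

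Other multiobjective mechanisms turn all criteria but one into budget constraints \cite{GKLV}, or combine them by a scoring rule \cite{Che}. Equilibria defined by undominated vector payoffs go back to Shapley \cite{Shapley}. Discrete types have been used in other models: Wilkens et al.\ \cite{WCNT}, for instance, charge the next possible type above the threshold. In our integer setting there is no such next type, since $k-1$ coordinates remain continuous.

\emph{Our contribution.}
Let $n,k\geq2$. A \emph{domain} is any set of possible instances, and a mechanism may refuse reports which lie outside its domain. Payments are nonnegative and individually rational.
\begin{itemize}
\item We characterize the domains which admit an equilibria truthful mechanism (Theorem~\ref{th-main}). The only obstruction is a losing type which dominates a \emph{rigid} reference point. Informally, this is a reference point that winning types approach from above and that losing types prevent from being lowered. When there is no obstruction, the rigid reference points are exactly those that every mechanism must use (Theorem~\ref{th-forced}). The DV domain is a special case. As another example, if the vectors range over a cube $[a,b]^k$ with $0<a<b$, a truthful mechanism exists if and only if $n\leq k$.
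\item If one criterion takes integer values, such as a price in cents, we give an explicit mechanism which allows all ties and is truthful, and not merely equilibria truthful (Theorem~\ref{th-int}). The other criteria are arbitrary positive reals.
\item In \cite{AB} a rejected agent has zero utility. If rejected agents may instead receive refunds totalling at most $\varepsilon$ per coordinate, for any given $\varepsilon>0$, then a truthful mechanism selects exactly the nondominated vectors on \emph{every} instance (Theorem~\ref{th-refund}).
\item Both explicit mechanisms use $O(kn^2)$ operations, so $k$ need not be constant. For fixed $k$ they also run within the bound of \cite{KLP}, payments included (Theorem~\ref{th-time}). For arbitrary domains we prove existence only.
\end{itemize}

\section{Problem definition}

Throughout, $n,k\geq2$ and $K=\{1,\ldots,k\}$. We write $\R^k_+$ for the vectors with nonnegative coordinates and $\R^k_{*+}$ for those with positive coordinates. The $j$-th unit vector is $e_j$, and $\vec1=(1,\ldots,1)$.

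\begin{definition}
For $x,y\in\R^k$ we write $x\succeq y$ if $x^j\geq y^j$ for all $j$. We write $x\succ y$, and say that $x$ \emph{dominates} $y$, if $x\succeq y$ and $x\neq y$. We write $x\gg y$ if $x^j>y^j$ for all $j$. An \emph{antichain} is a set in which no vector dominates another.
\end{definition}

For a family $F$ of vectors, $MAX(F)$ consists of the members dominated by no member, and $MIN(F)$ of those dominating no member. The set $WMAX(F)$ consists of the $x\in F$ such that no $y\in F$ satisfies $y\gg x$.

Agent $i$ has a private \emph{type} $v_i\in\R^k_{*+}$ and may report any $b_i\in\R^k_{*+}$. Given the profile $B=(b_1,\ldots,b_n)$, a \emph{mechanism} selects some agents and charges each of them a payment $p_i\in\R^k_+$. A selected agent has utility $v_i-p_i$, and a rejected agent has utility $\vec0$. We always impose \emph{multiobjective individual rationality} (MIR): $b_i\succeq p_i$ for each selected agent.

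\begin{definition}
A \emph{domain} is a set $\D\subseteq(\R^k_{*+})^n$ of possible type profiles. A \emph{Pareto mechanism for $\D$} is a mechanism which, on every $B\in\D$, selects exactly the agents $i$ with $b_i\in MAX(B)$.
\end{definition}

Agents who share a nondominated vector are thus all selected. A profile outside $\D$ cannot be honest, and the mechanism may \emph{refuse} it, that is, select nobody. The mechanism of \cite{AB} uses a freedom of the same kind when it discards identical reports. Our impossibility results hold whatever is done outside $\D$.

We write $b_{-i}$ for the reports of the agents other than $i$. Against $b_{-i}$, a report is a \emph{profitable lie} for the type $v_i$ if the resulting utility dominates the utility of reporting $v_i$.

\begin{definition}
A Pareto mechanism for $\D$ is \emph{equilibria truthful} if, for all $(v_1,\ldots,v_n)\in\D$ and all $i$, the type $v_i$ has no profitable lie against $v_{-i}$. It is \emph{truthful} if $v_i$ has no profitable lie against any $b_{-i}$.
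\end{definition}

If $\D=Y^n$, an equilibria truthful mechanism which refuses all profiles outside $\D$ is truthful. Indeed, if $b_{-i}\notin Y^{n-1}$, every report of agent $i$ gives her utility $\vec0$. On such a domain, one kind of mechanism therefore exists if and only if the other does.

\section{Preliminaries}

Let $S\subset\R^k_{*+}$ be finite and nonempty. The first three lemmas below are proved in the Appendix.

\begin{definition}
The set of \emph{reference points} of $S$ is
\[
\T(S):=MIN(\{x\in\R^k_+ : \text{no } s\in S \text{ satisfies } s\gg x\}).
\]
\end{definition}

These are the points used in \cite{AB}. They form an antichain. The following description is essentially that of \cite{KLV} by defining points.

\begin{lemma}\label{lem-wit}
Let $t\in\R^k_+$ be such that no $s\in S$ satisfies $s\gg t$. Then $t\in\T(S)$ if and only if every $j$ with $t^j>0$ has a \emph{witness}, that is, a vector $s\in S$ with $s^j=t^j$ and $s^l>t^l$ for all $l\neq j$.
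\end{lemma}

Let $D_S^j:=\{0\}\cup\{s^j:s\in S\}$ and $\Omega_S:=D^1_S\times\cdots\times D^k_S$. By Lemma~\ref{lem-wit}, $\T(S)\subseteq\Omega_S$. Let $\gamma=\gamma(S)>0$ be the minimum of $1$ and of all distances between two distinct elements of the same set $D^j_S$. Then
\begin{equation}\label{eq-grid}
x,y\in\Omega_S \text{ and } x^j>y^j-\gamma \text{ for all } j
\quad\Longrightarrow\quad x\succeq y .
\end{equation}

One reference point can be found without listing the others. We lower the coordinates one at a time, which is the usual way of reaching a minimal element of a monotone set (see e.g.\ \cite{Ehlers}).

\begin{lemma}\label{lem-tau}
Let $b\in\R^k_{*+}$ be such that no $s\in S$ satisfies $s\succeq b$. For $j=1,\ldots,k$ in this order, put
\begin{equation}\label{eq-tau}
t^j:=\max\big(\{0\}\cup\{s^j : s\in S,\ s^l>t^l\ \forall l<j,\ s^l\geq b^l\ \forall l>j\}\big).
\end{equation}
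Then $t\in\T(S)$ and $b\gg t$. We denote this point by $\tau(S,b)$.
\end{lemma}

\begin{lemma}\label{lem-dup}
Let $s\in MAX(S)$. No $t\in\T(S)$ satisfies $t\succeq s$. Moreover, $\tau(S,s+\frac\gamma2\vec1)$ is well defined and is dominated by $s$.
\end{lemma}

We now fix a domain $\D$ and look at it from the side of one agent.

\begin{definition}
A \emph{situation} is a pair $(i,b_{-i})$. In a situation, $S$ is the set of vectors occurring in $b_{-i}$, and
\[
\Theta:=\{v:(b_{-i},v)\in\D\},\qquad
L:=\{v\in\Theta:\exists s\in S,\ s\succ v\},\qquad W:=\Theta\setminus L
\]
are the sets of \emph{possible}, \emph{losing} and \emph{winning} types. A \emph{menu} for the situation is a set $P\subseteq\R^k_+$ such that
\begin{itemize}
\item[(a)] for every $w\in W$ there is $p\in P$ with $w\succeq p$;
\item[(b)] $P$ is an antichain;
\item[(c)] no $y\in L$ dominates an element of $P$.
\end{itemize}
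\end{definition}

The next lemma is the taxation principle (see \cite{Nisan}) for this model. The necessity of (b) is Lemma~4 of \cite{AB}.

\begin{lemma}\label{lem-menu}
In an equilibria truthful Pareto mechanism for $\D$, the payments charged to the winning types of any situation form a menu.

Conversely, let a menu be given for each situation. Refuse the profiles outside $\D$. On $B\in\D$, select $MAX(B)$ and charge each selected agent $i$ any element $p_i$ of her menu with $b_i\succeq p_i$. This Pareto mechanism is equilibria truthful.
\end{lemma}
\begin{proof}
Let $p(w)$ be the payment of $w\in W$. Property (a) follows from MIR. If $p(w)\succ p(w')$, then $w'$ is a profitable lie for $w$. If $y\in L$ and $y\succ p(w)$, then $w$ is a profitable lie for $y$. This gives (b) and (c).

For the converse, any report gives a type $v$ either the utility $\vec0$ or a utility $v-p$ with $p\in P$. If $v\in L$, none of these dominates $\vec0$, by (c). If $v\in W$, the honest utility is $v-p_i\succeq\vec0$. It is not dominated by $\vec0$, and by (b) it is not dominated by any $v-p$.
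\end{proof}

\section{Impossibility results}

We first identify the reference points that no mechanism can avoid.

\begin{definition}
In a given situation, a point $t\in\T(S)$ is \emph{rigid} if both of the following hold.
\begin{itemize}
\item[(R1)] It is the limit of a sequence of types $w\in\Theta$ with $w\gg t$.
\item[(R2)] There is $\delta>0$ such that, for every $j$ with $t^j>0$ and every $\eta>0$, some $y\in L$ satisfies
\begin{equation}\label{eq-shield}
y^j>t^j-\eta\qquad\text{and}\qquad y^l>t^l+\delta\ \text{ for all } l\neq j .
\end{equation}
\end{itemize}
A domain is \emph{obstructed} if, in some situation, a losing type dominates a rigid reference point.
\end{definition}

The types in (R1) are winning, because $s\succ w\gg t$ would give $s\gg t$. The last step of the following proof is the argument of Lemma~10 in \cite{AB}.

\begin{lemma}\label{lem-rigid}
Every menu contains every rigid reference point of its situation.
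\end{lemma}
\begin{proof}
Let $P$ be a menu and suppose that $t\notin P$ is rigid. Take $\delta$ from (R2). By (R1) there are types $w_m\in W$ tending to $t$, with $t+\delta\vec1\succeq w_m\gg t$. By (a) there are $p_m\in P$ with $w_m\succeq p_m$.

Suppose that $p_m^j<t^j$ for some $m$ and $j$. Then $t^j>0$, since payments are nonnegative. Applying (R2) with $\eta=t^j-p^j_m$ gives $y\in L$ with $y^j>p_m^j$ and $y^l>t^l+\delta\geq p^l_m$ for all $l\neq j$. This contradicts (c).

Hence $w_m\succeq p_m\succ t$ for all $m$, and $p_m$ tends to $t$. Passing to a subsequence, we may assume that the nonempty set $J=\{j:p^j_m>t^j\}$ does not depend on $m$. For large $m$ we have $p_1^j>p_m^j$ for all $j\in J$, while $p^j_1=p^j_m=t^j$ for $j\notin J$. So $p_1\succ p_m$, contradicting (b).
\end{proof}

\begin{proposition}\label{prop-imp}
An obstructed domain has no equilibria truthful Pareto mechanism.
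\end{proposition}
\begin{proof}
By Lemma~\ref{lem-menu}, such a mechanism gives a menu in every situation. The menu contains the rigid points by Lemma~\ref{lem-rigid}, so by (c) no losing type dominates one of them.
\end{proof}

Condition (R2) cannot be dropped. Return to the example of the introduction, with $v_1=(3,1)$ and $v_2=(1,3)$ fixed. Let the possible types of agent~3 be $(1,2)$ and all $v\gg(1,1)$. The point $t=(1,1)$ satisfies (R1) and is dominated by a losing type, so it cannot be charged. Yet $\{(1+x,1-x):0<x<1\}$ is a menu. If the single type $(2,1)$ is added, then $t$ becomes rigid and no mechanism exists.

\section{A Pareto mechanism for unobstructed domains}

We now show that there is no other obstruction. As in the example, each reference point which is not rigid will be replaced by a small infinite antichain.

\begin{lemma}\label{lem-local}
Consider a situation in which no losing type dominates a rigid point. For each $t\in\T(S)$ there is an antichain $P_t\subseteq\R^k_+$ such that
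\begin{itemize}
\item[(i)] $\|p-t\|_\infty<\gamma/2$ for all $p\in P_t$;
\item[(ii)] no $y\in L$ dominates an element of $P_t$;
\item[(iii)] for every $w\in\Theta$ with $w\gg t$ there is $p\in P_t$ with $w\succeq p$;
\item[(iv)] $t\in P_t$ only if $t$ is rigid.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Case 1: $t$ is rigid.} Take $P_t=\{t\}$. Property (ii) is the hypothesis, and the others are clear.

\emph{Case 2: (R1) fails.} There is $\alpha\in(0,\gamma/2)$ such that $\|w-t\|_1\geq\alpha$ for all $w\in\Theta$ with $w\gg t$. Take
\[
P_t=\{p : p\gg t,\ \|p-t\|_1=\alpha\}.
\]
Its elements have the same coordinate sum, so it is an antichain. Properties (i) and (iv) are clear. If $y\in L$ dominated some $p\in P_t$, then some $s\in S$ would satisfy $s\succ y\succ p\gg t$, which is impossible. For (iii), take $p=t+\alpha(w-t)/\|w-t\|_1$.

\emph{Case 3: (R1) holds and (R2) fails.} For every $\delta>0$ there are an index $j$ with $t^j>0$ and a number $\eta>0$ such that no $y\in L$ satisfies (\ref{eq-shield}). This property is preserved when $\delta$ increases or $\eta$ decreases. Some index works for arbitrarily small $\delta$, and hence for all $\delta$. Fix such an index $j$.

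For $m\geq1$ let $\delta_m=2^{-m-2}\gamma$. Choose corresponding numbers $\eta_m$ with $\gamma>\eta_1>\eta_2>\cdots>0$. Take $P_t=\{q_m:m\geq1\}$, where
\[
q_m^j=t^j-\eta_m/2,\qquad q^l_m=t^l+2\delta_m\quad(l\neq j).
\]
These vectors are nonnegative, since $t^j\geq\gamma$. As $m$ grows, coordinate $j$ strictly increases and the other coordinates strictly decrease. Since $k\geq2$, the set $P_t$ is an antichain. Properties (i) and (iv) are clear. Any $y\succeq q_m$ satisfies (\ref{eq-shield}) with $\delta_m$ and $\eta_m$, so $y\notin L$. This proves (ii). Finally, if $w\gg t$, then $w\succeq q_m$ for large $m$, which proves (iii).
\end{proof}

These antichains must be compatible with each other. We must also provide for an agent whose type coincides with another report.

\begin{lemma}\label{lem-glue}
Let the sets $P_t$ be as in Lemma~\ref{lem-local}, and put
\[
P_0:=\bigcup_{t\in\T(S)}P_t,\qquad
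E:=\{s\in MAX(S):\text{no } p\in P_0 \text{ satisfies } s\succeq p\}.
\]
Then $P_0\cup E$ is a menu, and every reference point in it is rigid.
\end{lemma}
\begin{proof}
(a) Let $w\in W$. If no $s\in S$ satisfies $s\succeq w$, then $w\gg\tau(S,w)$ by Lemma~\ref{lem-tau}, and (iii) applies. Otherwise, as $w$ is not dominated, $w\in MAX(S)$. Then either $w\succeq p$ for some $p\in P_0$, or $w\in E$.

(b) Let $p\in P_t$ and $p'\in P_{t'}$ with $p\succ p'$. By (i) and (\ref{eq-grid}) we get $t\succeq t'$, hence $t=t'$. This is impossible, because $P_t$ is an antichain. So $P_0$ is an antichain. The set $E\subseteq MAX(S)$ is one too, and by definition no element of $E$ dominates an element of $P_0$. If $p\in P_t$ dominated $s\in E$, then (i) and (\ref{eq-grid}) would give $t\succeq s$, contrary to Lemma~\ref{lem-dup}.

(c) For $P_0$ this is (ii). A losing type is dominated by a vector of $S$, so it cannot dominate a vector of $MAX(S)$.

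Finally, $E$ contains no reference point, by Lemma~\ref{lem-dup}. Distinct reference points are at distance at least $\gamma$ in some coordinate, so by (i) the only one that can lie in $P_t$ is $t$. Property (iv) concludes the proof.
\end{proof}

\begin{theorem}\label{th-main}
Let $n,k\geq2$ and let $\D\subseteq(\R^k_{*+})^n$ be any domain. There is an equilibria truthful Pareto mechanism for $\D$, with nonnegative MIR payments, if and only if $\D$ is not obstructed. If $\D=Y^n$, the same condition characterizes the existence of a truthful one. The mechanisms constructed refuse the profiles outside $\D$.
\end{theorem}
\begin{proof}
Necessity is Proposition~\ref{prop-imp}. If $\D$ is not obstructed, Lemmas~\ref{lem-local} and~\ref{lem-glue} give a menu in each situation, and Lemma~\ref{lem-menu} gives the mechanism. The statement about $Y^n$ follows from the remark ending Section~2.
\end{proof}

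\begin{theorem}\label{th-forced}
Let $\D$ be unobstructed and fix a situation. A reference point is charged to some winning type by every equilibria truthful Pareto mechanism for $\D$ if and only if it is rigid.
\end{theorem}
\begin{proof}
Rigid points are charged, by Lemmas~\ref{lem-menu} and~\ref{lem-rigid}. The mechanism of Theorem~\ref{th-main} charges no other reference point, by Lemma~\ref{lem-glue}.
\end{proof}

The DV hypothesis implies $MAX(V)=WMAX(V)$. The positive result of \cite{AB} is therefore contained in the following special case.

\begin{corollary}
If $MAX(V)=WMAX(V)$ for every $V\in\D$, then $\D$ has an equilibria truthful Pareto mechanism. It can be chosen to select $MAX(B)$ on every profile $B$.
\end{corollary}
\begin{proof}
For each losing type $y$ there is $s\in S$ with $s\gg y$. Hence $y$ dominates no reference point at all, and $\D$ is not obstructed. By Lemmas~\ref{lem-tau} and~\ref{lem-dup}, every nondominated report $b$ satisfies $b\succeq t$ for some $t\in\T(S)$. So $\T(S)$ is a menu, and we can select $MAX(B)$ and charge from $\T(S)$ outside $\D$ as well. The proof of Lemma~\ref{lem-menu} is unchanged.
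\end{proof}

When each criterion has its own scale and all ties are possible, the characterization becomes a simple test. Call $a$ a \emph{right limit} of a set of reals if $a$ is the limit of a strictly decreasing sequence in that set.

\begin{corollary}\label{cor-prod}
Let $X=X_1\times\cdots\times X_k$, where the sets $X_j\subseteq(0,\infty)$ are nonempty. The domain $X^n$ has no truthful Pareto mechanism if and only if there is $J\subseteq K$, with $1\leq|J|\leq n-1$, such that
\begin{itemize}
\item for every $j\in J$, the set $X_j$ contains one of its right limits;
\item for every $j\notin J$, $\inf X_j=0$.
\end{itemize}
\end{corollary}
\begin{proof}
Suppose that there is no such mechanism. By Theorem~\ref{th-main}, some situation has a rigid point $t$. There $\Theta\neq\emptyset$, so $S\subseteq X$ and $\Theta=X$. Let $J=\{j:t^j>0\}$. It is nonempty, since $s\gg\vec0$ for $s\in S$. Distinct indices of $J$ have distinct witnesses, so $|J|\leq n-1$. The witnesses also show that $t^j\in X_j$ for $j\in J$. By (R1), each $t^j$ is a right limit of $X_j$. Both conditions follow.

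Conversely, let $J$ be given. For $j\in J$ let $t^j\in X_j$ be a right limit of $X_j$, and let $t^j=0$ for $j\notin J$. Choose $y,z\in X$ with $z\gg y\gg t$. For $j\in J$, obtain $y_j,z_j\in X$ from $y,z$ by replacing the $j$-th coordinate with $t^j$. Let the $n-1$ other agents report so that $S=\{z_j:j\in J\}$.

By Lemma~\ref{lem-wit}, $t\in\T(S)$, and (R1) holds by the choice of $t$. Since $k\geq2$, we have $z_j\succ y_j\succ t$. Thus the $y_j$ are losing types which dominate $t$. They also give (R2), with any positive $\delta<\min_l(y^l-t^l)$. So $X^n$ is obstructed.
\end{proof}

For $X=\R^k_{*+}$ we may take $|J|=1$, which gives the impossibility result of \cite{AB}, already with two agents. For $X=[a,b]^k$ with $0<a<b$, the only candidate is $J=K$, so a truthful mechanism exists exactly when $n\leq k$. If one of the sets $X_j$ has no right limit, a truthful mechanism exists for every $n$. We make this explicit next.

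\section{A Pareto mechanism for one integer criterion}

Let $Y=\{1,2,3,\ldots\}\times(0,\infty)^{k-1}$. The mechanism $\M_{\mathbb Z}$ is given in Algorithm~\ref{alg-int}. It moves the payment a short distance from a reference point towards the bid. Payments need not be integers.

\begin{algorithm}[h]
\caption{\label{alg-int}The Pareto mechanism $\M_{\mathbb Z}$.}
\begin{algorithmic}[1]
\STATE If $B\notin Y^n$, refuse $B$ and stop.
\STATE Select the agents $i$ with $b_i\in MAX(B)$. Let $S_i=\{b_{i'}:i'\neq i\}$.
\STATE If $i$ is selected and $b_i\in S_i$, set $p_i=b_i$.
\STATE If $i$ is selected and $b_i\notin S_i$, compute $t=\tau(S_i,b_i)$ and set
\[
p_i=t+\frac{\gamma(S_i)}{4}\cdot\frac{b_i-t}{\|b_i-t\|_1}.
\]
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th-int}
The mechanism $\M_{\mathbb Z}$ is a truthful Pareto mechanism for $Y^n$, with nonnegative MIR payments.
\end{theorem}
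\begin{proof}
Fix a situation with $S\subseteq Y$. Each $t\in\T(S)$ has an integer first coordinate. If $w\in Y$ and $w\gg t$, then $\|w-t\|_1\geq w^1-t^1\geq1\geq\gamma$. So Case~2 of Lemma~\ref{lem-local} applies to every $t$, with $\alpha=\gamma/4$.

Every $p\in P_t$ satisfies $p\gg t$, so no $s\in S$ satisfies $s\succeq p$. Hence $E=MAX(S)$ in Lemma~\ref{lem-glue}. The payment of line~3 lies in $E$, that of line~4 lies in $P_t$, and in both cases $b_i\succeq p_i$. By Lemma~\ref{lem-menu} the mechanism is equilibria truthful. It refuses the profiles outside $Y^n$, so it is truthful.
\end{proof}

\section{A Pareto mechanism with refunds for all instances}

The full domain $(\R^k_{*+})^n$ is obstructed, so a mechanism for it must leave the model of Section~2. We show that an arbitrarily small departure is enough. In a mechanism \emph{with refunds}, a rejected agent receives a vector $r_i\in\R^k_+$, which is her utility. All other definitions are unchanged.

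The mechanism $\M_\varepsilon$ is given in Algorithm~\ref{alg-ref}. Selected agents pay reference points, as in \cite{AB}. A rejected agent receives a small amount in every coordinate except one in which she is strictly beaten.

\begin{algorithm}[h]
\caption{\label{alg-ref}The Pareto mechanism with refunds $\M_\varepsilon$.}
\begin{algorithmic}[1]
\STATE Select the agents $i$ with $b_i\in MAX(B)$. Let $S_i=\{b_{i'}:i'\neq i\}$.
\STATE If $i$ is selected and $b_i\notin S_i$, set $p_i=\tau(S_i,b_i)$.
\STATE If $i$ is selected and $b_i\in S_i$, set $p_i=\tau(S_i,b_i+\frac12\gamma(S_i)\vec1)$.
\STATE If $i$ is rejected, choose $j$ such that some $s\in S_i$ has $s\succeq b_i$ and $s^j>b_i^j$. Set $r_i=\rho_i(\vec1-e_j)$, where $\rho_i=\min\{\varepsilon/n,\gamma(S_i)/2\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th-refund}
For all $n,k\geq2$ and $\varepsilon>0$, the mechanism with refunds $\M_\varepsilon$ selects exactly $MAX(B)$ on every profile, has nonnegative MIR payments, and is truthful on $(\R^k_{*+})^n$. Its refunds total at most $\varepsilon$ in each coordinate.
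\end{theorem}
\begin{proof}
By Lemmas~\ref{lem-tau} and~\ref{lem-dup} the payments are well defined, lie in $\T(S_i)$, and satisfy MIR. The bound on the refunds is immediate.

Fix an agent $i$, her type $v$, and the other reports. Then $S=S_i$, $\gamma=\gamma(S)$ and $\rho=\rho_i$ do not depend on her report. Every utility she can obtain has the form $v-t$ with $t\in\T(S)$, or the form $\rho(\vec1-e_l)$ with $l\in K$. Each of these two families is an antichain. It remains to consider lies which change whether she is selected.

Suppose that the honest report is selected, with utility $u=v-p_i$. If $v\notin S$, then $u\gg\vec0$, whereas every refund has a zero coordinate. If $v\in S$, then $v\succ p_i$ and both vectors lie in $\Omega_S$, so some coordinate of $u$ is at least $\gamma>\rho$. In neither case does a refund dominate $u$.

Suppose that the honest report is rejected, with utility $\rho(\vec1-e_j)$. Let $s\in S$ satisfy $s\succeq v$ and $s^j>v^j$. If $v-t\succeq\rho(\vec1-e_j)$ for some $t\in\T(S)$, then
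\[
s^j>v^j\geq t^j\qquad\text{and}\qquad s^l\geq v^l\geq t^l+\rho>t^l\quad(l\neq j).
\]
So $s\gg t$, a contradiction.
\end{proof}

The payments need not cover the refunds, so $\M_\varepsilon$ may run a deficit of at most $\varepsilon$ per coordinate. One might hope to give refunds only when there is a tie. This is not possible.

\begin{proposition}
In any equilibria truthful Pareto mechanism with refunds for $(\R^k_{*+})^n$, with nonnegative MIR payments, every rejected agent receives a nonzero refund on every profile.
\end{proposition}
\begin{proof}
Suppose that in some situation a losing type receives $\vec0$. Then so do all losing types of that situation, since otherwise the first one has a profitable lie. As in Lemma~\ref{lem-menu}, the payments of this situation form a menu.

By Lemma~\ref{lem-tau} there is a point $t\in\T(S)$, and $t\neq\vec0$. For each $j$ with $t^j>0$, let $s$ be a witness. The midpoint $(s+t)/2$ is a losing type which equals $t$ in coordinate $j$ and exceeds it elsewhere. These types give (R2), and (R1) is clear. Thus $t$ is rigid and is dominated by a losing type. This contradicts Lemma~\ref{lem-rigid} and (c).
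\end{proof}

We finish with the running times, counted in arithmetic operations and comparisons.

\begin{theorem}\label{th-time}
The selection, payments and refunds of $\M_{\mathbb Z}$ and $\M_\varepsilon$ can be computed in time $O(kn^2)$. For fixed $k$, they can be computed in time $O(n\log n)$ if $k=2,3$, and $O(n\log^{k-2}n)$ if $k\geq4$.
\end{theorem}
\begin{proof}
A lexicographic sort finds the identical reports. To obtain all the numbers $\gamma(S_i)$, sort $0,b_1^j,\ldots,b_n^j$ for each $j$, and store the prefix and suffix minima of the positive consecutive differences. Deleting one entry only merges two adjacent differences or removes the last one. So each $\gamma(S_i)$ costs $O(k)$ further operations. All of this takes time $O(kn\log n)$.

For arbitrary $k$, pairwise comparisons give $MAX(B)$ and the indices needed for the refunds in time $O(kn^2)$. To evaluate (\ref{eq-tau}) for one agent, maintain for each $s$ the number of coordinates $l\neq j$ in which $s$ violates the condition. Passing from $j$ to $j+1$ affects only $l=j$ and $l=j+1$. Hence $\tau$ costs $O(kn)$ per agent.

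Now let $k$ be fixed. Agent $i$ is rejected if and only if, for some $j$,
\[
\max\big(\{0\}\cup\{s^j:s\in S_i,\ s^l\geq b_i^l\ \forall l\neq j\}\big)>b_i^j ,
\]
and such a $j$ can be used for her refund. These tests, followed by the $k$ steps of (\ref{eq-tau}) for all selected agents together, form $2k$ batches of at most $n$ queries. A query in a batch asks for the largest $j$-th coordinate among the other agents' reports that meet a lower bound, strict or not, in each of the remaining $d=k-1$ coordinates. We find the best two among all $n$ agents, so that the querying agent can be discarded afterwards.

Each batch is answered by Bentley's multidimensional divide-and-conquer \cite{Bentley}. Sort the reports and queries together in each of the $d$ coordinates. Break ties so that a report follows a query exactly when it meets the bound. Let $Q_d(m)$ be the remaining cost for $m$ items. If $d=1$, one scan suffices and $Q_1(m)=O(m)$. If $d\geq2$, split the items at the median of the last order and solve each half. Reports of the lower half are irrelevant to queries of the upper half. Reports of the upper half all meet the last bound of the queries of the lower half, which leaves a problem with $d-1$ bounds. Sorted sublists are extracted, and answers merged, in linear time. Thus
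\[
Q_d(m)\leq2Q_d(\lceil m/2\rceil)+Q_{d-1}(m)+O(m),
\]
and $Q_d(m)=O(m\log^{d-1}m)$. The total time is $O(n\log n+n\log^{k-2}n)$.
\end{proof}

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem-wit}]
Let $t\in\T(S)$ and $t^j>0$. By minimality, for each $\eta\in(0,t^j)$ some $s\in S$ satisfies $s\gg t-\eta e_j$. As $S$ is finite, one vector $s$ works for arbitrarily small $\eta$. It satisfies $s^j\geq t^j$ and $s^l>t^l$ for $l\neq j$. Since $s\gg t$ is excluded, $s^j=t^j$.

Conversely, suppose that the witnesses exist, and let $x\in\R^k_+$ with $t\succ x$. Choose $j$ with $t^j>x^j$. Then $t^j>0$, and a witness $s$ for $j$ satisfies $s\gg x$. Hence $t$ is minimal.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-tau}]
For $0\leq j\leq k$, let $(I_j)$ be the statement that no $s\in S$ has both $s^l>t^l$ for all $l\leq j$ and $s^l\geq b^l$ for all $l>j$. Statement $(I_0)$ is the hypothesis. For $j\geq1$, statement $(I_j)$ follows from the definition of $t^j$ as a maximum.

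By $(I_{j-1})$, every $s$ occurring in (\ref{eq-tau}) has $s^j<b^j$. Since also $b^j>0$, we get $t^j<b^j$. Thus $b\gg t$. By $(I_k)$, no $s\in S$ satisfies $s\gg t$.

If $t^j>0$, a vector $s$ attaining the maximum in (\ref{eq-tau}) has $s^j=t^j$. It has $s^l>t^l$ for $l<j$, and $s^l\geq b^l>t^l$ for $l>j$. So it is a witness, and $t\in\T(S)$ by Lemma~\ref{lem-wit}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-dup}]
Suppose that $t\in\T(S)$ and $t\succeq s$. Then $t^1>0$. Since $k\geq2$, a witness $s'$ for the first coordinate satisfies $s'\succ t\succeq s$, contradicting $s\in MAX(S)$.

Next, no $s'\in S$ satisfies $s'\succeq s+\frac\gamma2\vec1$, since it would dominate $s$. So $t=\tau(S,s+\frac\gamma2\vec1)$ is defined, and $s^j>t^j-\gamma/2$ for all $j$. By (\ref{eq-grid}), $s\succeq t$. By the first part, $s\neq t$.
\end{proof}

\end{document}
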